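\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{counterexample}[theorem]{Counterexample}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An almost-sure threshold for reachability of linear Stieltjes
differential systems with finitely valued controls}
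\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regressive linear Stieltjes systems in which each actuator takes only
$q$ values. Atoms of the derivator destroy the bang-bang principle, and the
reachable set can be a Cantor set. Let $\rho$ be the worst exponential rate at
which the volume reachable with bounded controls is lost when individual atomic
inputs are disabled. If $\log q<\rho$, the reachable set has measure zero. If
$\log q>\rho$ and the actuator gains at the atoms undergo arbitrarily small
independent uniform perturbations of a common size, it is almost surely the
closure of its interior. The derivator is arbitrary and the coefficients may
depend on time. For a constant controllable single-input pair in dimension $n$
and a purely atomic derivator with masses $e^{-\beta j+o(j)}$, the extreme values
of $\rho$ over all placements of the atoms are $n\beta$ and $n(n+1)\beta/2$. When
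these atoms occur in the order of their indices, the threshold also holds with
unperturbed gains, for almost every choice of masses in suitable intervals. In
dimension one this gives the sharp threshold $1/2$ for interior points in the
support of a random Bernoulli convolution with independent uniform ratios.
Randomness cannot be omitted, and the critical case is not decided.
\end{abstract}

\section{Introduction}

In a Stieltjes differential equation, time is measured by a nondecreasing
left-continuous function $g$, the derivator. A single equation can then describe
flow, rest and jumps \citep{LR2015,FP2017}. Controllability of the linear system
\begin{equation}\label{eq:system}
 x'_g(t)=A(t)x(t)+B(t)u(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^m,
\end{equation}
was analysed by \citet{Fernandez2026}. For constant coefficients and a measure
$\mu_g$ made of finitely many atoms, he showed that the reachable subspace is a
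Krylov space determined by the number of atoms. Their masses and positions play
no part in this conclusion.

That theory allows arbitrary real control values. Relays, valves and fixed doses
offer finitely many. In the absence of atoms the restriction is harmless: by the
bang-bang principle, two values reach everything that the interval between them
reaches \citep{Lyapunov1940,LaSalle1960}. With finitely many atoms and nothing
else, only finitely many states are reachable. Between these cases lie the
derivators with infinitely many atoms. For them, we ask how many control values
are needed to reach every point of an open set exactly.

\subsection{Main contributions and relation to the literature}

Our first result answers this question for every derivator, apart from a
critical case and a null set of actuator gains. Call the input of one actuator at
one atom an \emph{action}. Let $V_N$ be the infimum of the volumes reachable with
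$|u_i|\le1$ when at most $N$ actions are disabled, and put
\[
 \rho=\limsup_{N\to\infty}\frac1N\log\frac1{V_N}.
\]
With $q$ values per actuator, $N$ actions offer $q^N$ choices, so the reachable
set is null when $\log q<\rho$. Theorem~\ref{thm:main} shows that this count is
generically sharp. If $A$ is regressive, $\log q>\rho$, and the gains of the
actions are independent and uniform on an arbitrarily short interval, then the
reachable set is almost surely the closure of its interior. Nothing is assumed
about the size or arrangement of the atoms.

Our second result determines the best and worst placement of given masses.
Consider a constant controllable single-input pair and a regressive, purely
atomic system with masses $\delta_j=e^{-\beta j+o(j)}$.
Theorem~\ref{thm:placement} gives
\[
 n\beta\le\rho\le\frac{n(n+1)}2\,\beta .
\]
The upper value is attained when the atoms occur in the order of their indices,
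and the lower value when they are distributed cyclically among $n$ separated
intervals.

Our third result keeps the coefficients constant and varies only the derivator.
For a controllable single-input pair and atoms occurring in the order of their
indices, Theorem~\ref{thm:masses} establishes the threshold
$\log q=n(n+1)\beta/2$ for almost every choice of masses in intervals of length
and position $e^{-\beta j+o(j)}$. As far as we know, this is new even for the
scalar integrator. It implies that
\begin{equation}\label{eq:bernoulli}
 \Bigl\{\sum_{j\ge1}u_j\lambda_1\cdots\lambda_j:u_j\in\{0,1\}\Bigr\},
\end{equation}
with $\lambda_j$ independent and uniform on a compact subinterval of $(0,1)$, has
interior points almost surely when $\exp\E\log\lambda_1>1/2$. The constant is
optimal. The best earlier bound known to us is $2/\pi$, due to \citet{BKTZ2025}.

The main tool is Theorem~\ref{thm:interior}. It says that the subsums of a thin
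random series, added to any fixed compact set of positive measure, produce
interior points. An arbitrarily small proportion of the actions supplies such a
series, so passing from positive measure to interior does not move the threshold.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:related}
discusses earlier work. Section~\ref{sec:series} treats random series.
Section~\ref{sec:control} applies them to \eqref{eq:system} and closes with an
example.

\section{Preliminaries}\label{sec:prelim}

\subsection{Finitely valued controls}

Let $\mu_g$ be the measure on $[t_0,t_1)$ with $\mu_g([s,t))=g(t)-g(s)$. Its
non-atomic part is $\mu_g^{\rm c}$, and an atom $\tau$ has mass $\Delta g(\tau)$.
Unless stated otherwise, $A\in L^1_g$, $B\in L^2_g$, and $A$ is
\emph{regressive}: $I+\Delta g(\tau)A(\tau)$ is invertible at every atom. We use
the following facts from \citet[Section~4]{Fernandez2026}. The solution of
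\eqref{eq:system} with $x(t_0)=0$ satisfies
\begin{equation}\label{eq:endpoint}
 x(t_1)=\int_{[t_0,t_1)}H(s)u(s)\,d\mu_g(s),\qquad H(s)=\Phi(t_1,s^+)B(s),
\end{equation}
where the propagator $\Phi(t_1,s^+)$ and its inverse are bounded in $s$. If $A$
is constant and $\mu_g$ is purely atomic, then
$\Phi(t_1,s^+)=\prod_{s<\tau<t_1}(I+\Delta g(\tau)A)$, and \eqref{eq:endpoint}
holds without regressivity. Other initial states translate the reachable set.

Let $\cJ$ be the set of actions $j=(\tau,i)$, where $\tau$ is an atom and
$1\le i\le m$. Let $v_j$ be the $i$th column of $\Delta g(\tau)H(\tau)$, so that
$\sum_j|v_j|<\infty$. A bounded family of \emph{gains} $Y=(Y_j)$ acts by
multiplying the $i$th column of $B(\tau)$ by $Y_{(\tau,i)}$. By \emph{random
gains} we mean independent, identically distributed gains with a bounded density
supported in some $[y_-,y_+]\subset(0,\infty)$.

Fix $U\subset\R$ with $q$ elements, $2\le q<\infty$. For $T\subset\cJ$ put
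\[
 Z(T)=\sum_{j\in T}[-v_j,v_j],\qquad
 h_T(\xi)=\sum_{j\in T}|\xi\cdot v_j|,\qquad
 \Sigma(T)=\Bigl\{\sum_{j\in T}u_jY_jv_j:u_j\in U\Bigr\}.
\]
The set of states reached at $t_1$ by measurable controls with values in $U^m$ is
\[
 \cR_U(Y)=K_U+\Sigma(\cJ),\qquad
 K_U=\Bigl\{\int Hu\,d\mu_g^{\rm c}:u(s)\in U^m\Bigr\}.
\]
We write $\cR_U$ when all gains equal one. Let
$Z^{\rm c}=\{\int Hu\,d\mu_g^{\rm c}:|u_i|\le1\}$, a compact symmetric convex
set. The bang-bang principle for non-atomic measures says that $K_U$ is a
translate of $\frac12(\max U-\min U)Z^{\rm c}$. In particular, $\cR_U(Y)$ is
compact. The Lebesgue measure of a set $E$ is denoted by $|E|$.

\begin{definition}\label{def:rho}
The \emph{erasure exponent} is
\[
 \rho=\limsup_{N\to\infty}\frac1N\log\frac1{V_N}\in[0,\infty],\qquad
 V_N=\inf_{\#S\le N}\bigl|Z^{\rm c}+Z(\cJ\setminus S)\bigr|.
\]
For an abstract countable family $(v_j)$ with $\sum|v_j|<\infty$, we use the same
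definition with $Z^{\rm c}=\{0\}$.
\end{definition}

Thus $\rho=0$ for a controllable system without atoms, and $\rho=\infty$ when
$\mu_g$ consists of finitely many atoms. The compact sets of sums considered
below depend continuously on their terms. Having an interior point, that is,
containing some closed rational ball, is therefore a Borel event.

\subsection{Convex bodies}

The support function of a convex body $P=-P$ is written $h_P$, so that
$h_T=h_{Z(T)}$. By John's theorem, some linear image of $P$ lies between the
balls of radii $1$ and $\sqrt n$. Consequently,
\begin{equation}\label{eq:polar}
 |\{\xi:h_P(\xi)\le1\}|\le C_n/|P|.
\end{equation}
Comparison of volumes shows that $P$ is covered by at most $(3/\eps)^n$
translates of $\eps P$ when $0<\eps\le1$.

\begin{lemma}[One-dimensional marginals]\label{lem:marginal}
Let $E$ be a convex body, let $\xi\ne0$, and let $w$ be the length of the interval
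$\xi\cdot E$. If a random vector $X\in E$ has density at most $M/|E|$, then
$\xi\cdot X$ has density at most $nM/w$. If moreover $w\ge1$, then
\[
 \E\cos^2(\xi\cdot X/2)\le1-c,\qquad c=c(n,M)>0.
\]
\end{lemma}

\begin{proof}
A section of $E$ orthogonal to $\xi$ is the base of two cones in $E$ with
vertices at the extreme values of $\xi\cdot x$. Their total volume is at most
$|E|$, which gives the first claim. In an interval of length $w\ge1$, the set
where $|\sin(t/2)|<s$ has measure at most $Csw$. For $s=1/(2CnM)$, the variable
$\xi\cdot X$ avoids this set with probability at least $1/2$. Take $c=s^2/2$.
\end{proof}

\section{Connections with related frameworks}\label{sec:related}

\paragraph{Quantized control.}
Density and lattice structure of the reachable sets of discrete-time systems with
finite control sets were studied by \citet{CP2001} and \citet{BMP2002}. The
volume count behind the necessary condition $\log q\ge\rho$ is of the kind used in
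data-rate theorems \citep{NE2004}. There, the available symbols may be decoded
into suitably designed control values. Here the values are prescribed.

\paragraph{Sets of subsums.}
For the scalar integrator and $U=\{0,1\}$, the reachable set of a purely atomic
derivator is the set of subsums of its masses. The study of such sets goes back to
\citet{Kakeya1914}; see \citet{Dong2026} for recent work. Sufficient conditions
for interior points in higher dimensions were given by \citet{HS2015} for
self-affine sets and by \citet{KT2025} for certain series of unit fractions. These
results concern individual series, where arithmetic coincidences matter.
Counterexample~\ref{ex:exception} shows that such coincidences occur even when
$\rho=0$.

\paragraph{Random Bernoulli convolutions.}
\citet{PSS2006} proved almost-sure absolute continuity for random iterated
function systems on the line, up to the natural dimension bound. Our proofs of
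positive measure use second moments in the same spirit. \citet{BKTZ2025} obtain
interior points in \eqref{eq:bernoulli} from integrability of a Fourier
transform. \citet{DSSS2024} obtain interior points when the similarity dimension
exceeds one, in a model with an independent perturbation at every vertex of the
coding tree. In our problem all control sequences share one random parameter per
action.

\paragraph{Random subset sums.}
The plan of first obtaining a large set by a second moment, and then completing
it with a few further random summands, is due to \citet{ER1965} for finite abelian
groups; see also \citet{Lueker1998}. Theorem~\ref{thm:interior} performs such a
completion at infinitely many scales and for uncountably many targets at once.

\section{Random series with finitely valued coefficients}\label{sec:series}

\subsection{From positive measure to interior points}

\begin{theorem}[Completion by a thin random series]\label{thm:interior}
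Let $P_1\supset P_2\supset\cdots$ be symmetric convex bodies in $\R^n$, and let
$E_l\subset P_l$ be convex bodies, such that
\[
 \log\frac1{|P_l|}=O(l),\qquad \log\frac{|P_l|}{|E_l|}=o(l),\qquad
 \sum_l\sup_{x\in E_l}|x|<\infty .
\]
Let $X_l\in E_l$ be independent random vectors with densities at most $M/|E_l|$,
where $M$ is constant. For every compact set $F$ with $|F|>0$, the set
\[
 F+\Bigl\{\sum_lu_lX_l:u_l\in\{0,1\}\Bigr\}
\]
has nonempty interior almost surely.
\end{theorem}

\begin{proof}
Most terms will be used to smooth the indicator function of $F$. The others will
steer each target away from the places where the smoothed function is irregular.

Throughout, $i$ is a sufficiently large integer. Put $\eps_i=1/(i(i+1))$ and
$K_i=i(3/\eps_i)^n$. The range $2^i\le l<2^{i+1}$ contains
$\lfloor2^i/K_i\rfloor$ disjoint runs of $K_i$ consecutive integers. Along one of
them, say $W_i$, the quantity $\log|P_l|$ decreases by $O(K_i)$. Set
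\[
 Q_i=P_{\min W_i},\qquad R_i=\frac2i\,Q_i,\qquad W=\bigcup_iW_i .
\]
Then $Q_{i+1}\subset Q_i$, and for $l\in W_i$,
\begin{equation}\label{eq:window}
 X_l\in Q_i\quad\text{has density at most}\quad e^{o(2^i)}/|Q_i|.
\end{equation}

\emph{Step 1: smoothing.}
Given the $X_l$, let $\nu$ be the law of $\sum_{l\notin W}u_lX_l$ for independent
fair bits $u_l$. The function $f=1_F*\nu$ has integral $|F|$ and vanishes outside
the compact set $F'=F+\operatorname{supp}\nu$. By independence,
\[
 \E|\hat f(\xi)|^2=|\hat1_F(\xi)|^2\prod_{l\notin W}\E\cos^2(\xi\cdot X_l/2).
\]
Let $\gamma_i=n\max_{l<2^i}|P_l|/|E_l|=e^{o(2^i)}$. If $w_l$ is the length of
$\xi\cdot E_l$, Lemma~\ref{lem:marginal} for the uniform law on $P_l$ gives
$|E_l|/|P_l|\le nw_l/(2h_{P_l}(\xi))$. Hence $h_{Q_i}(\xi)>\gamma_i$ implies
$w_l\ge1$ for every $l<2^i$. At least $2^{i-1}$ of these indices lie outside $W$.

Let $f_i$ be the continuous function whose Fourier transform is the restriction
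of $\hat f$ to $\{h_{Q_i}\le\gamma_i\}$. These sets increase with $i$. The second
part of Lemma~\ref{lem:marginal} yields
\begin{equation}\label{eq:tail}
 \E\norm{f-f_i}_2^2\le Ce^{-c2^i}.
\end{equation}
Put $\phi_i=f_i-f_{i-1}$ and $\phi_i^*(x)=\sup_{x+2R_i}|\phi_i|$. We claim that
\[
 \norm{\phi_i^*}_2\le C_n\gamma_i^n\norm{\phi_i}_2 .
\]
Indeed, in John coordinates for $Q_i$, the spectrum of $\phi_i$ lies in
$\{|\xi|\le\gamma_i\}$ and $2R_i$ lies in the ball of radius $\sqrt n$. The
Sobolev inequality bounds $\phi_i^*(x)^2$ by a constant times the squared
$H^n$-norm of $\phi_i$ on the ball of radius $2\sqrt n$ about $x$. Integration in
$x$ and Plancherel's theorem prove the claim.

It follows from \eqref{eq:tail} that, for a small constant $\theta>0$, almost
surely $f_i\to f$ almost everywhere and
\[
 \Psi:=\sum_ie^{\theta2^{i+1}}(\phi_i^*)^2\in L^1(\R^n).
\]
Fix $(X_l)_{l\notin W}$ with these properties. Call a point $x$ \emph{$i$-good} if
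\begin{equation}\label{eq:good}
 \int_{x+R_i}\Psi\le e^{\theta2^i}|R_i|.
\end{equation}

\emph{Step 2: steering.}
Fix a ball $\Omega\supset F'+P_1$. We show that almost surely, for all large $i$,
there is a vector $c_i$ with the following property.
\begin{enumerate}[label=$(\ast)$]
\item For every $i$-good $x\in\Omega$ there is $l\in W_i$ such that
$X_l-c_i\in\eps_iQ_i$ and $x-(X_l-c_i)$ is $(i+1)$-good.
\end{enumerate}

Cover $Q_i$ by sets $c+\eps_iQ_i$, where $c$ ranges over a deterministic set
$\mathcal C_i$ of at most $(3/\eps_i)^n$ points. By the choice of $K_i$, one of
these sets contains $X_l$ for at least $i$ indices $l\in W_i$. Let $c_i$ be its
centre.

Choose a maximal set $\mathcal N_i$ of $i$-good points of $\Omega$ whose pairwise
differences lie outside $\eps_iQ_{i+1}$. Comparison of volumes gives
$\#\mathcal N_i\le e^{C2^i}$. Put $R'=R_{i+1}+\eps_iQ_{i+1}$, and note that
\begin{equation}\label{eq:nest}
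 R'\subset2R_{i+1},\qquad R'+\eps_iQ_i\subset R_i .
\end{equation}
For $y\in\mathcal N_i$ let
\[
 \cB_y=\Bigl\{h\in\eps_iQ_i:\int_{y-h+R'}\Psi>e^{\theta2^{i+1}}|R_{i+1}|\Bigr\}.
\]
Markov's inequality, Fubini's theorem, \eqref{eq:good} and \eqref{eq:nest} give
\[
 |\cB_y|\le\frac{|R'|\int_{y+R_i}\Psi}{e^{\theta2^{i+1}}|R_{i+1}|}
 \le2^ne^{-\theta2^i}|Q_i|.
\]
By \eqref{eq:window}, $\Prob(X_l-c\in\cB_y)\le e^{-\theta2^{i-1}}$ for fixed
$l\in W_i$ and $c\in\mathcal C_i$. The probability that, for some pair $(y,c)$, at
least $i$ indices $l\in W_i$ satisfy $X_l-c\in\cB_y$ is therefore at most
\[
 e^{C2^i}(3/\eps_i)^nK_i^{\,i}\,e^{-i\theta2^{i-1}}.
\]
This is summable in $i$. Almost surely, no such pair exists once $i$ is large.

Now let $x\in\Omega$ be $i$-good, and choose $y\in\mathcal N_i$ with
$x-y\in\eps_iQ_{i+1}$. Some $l\in W_i$ satisfies
$h:=X_l-c_i\in\eps_iQ_i\setminus\cB_y$. Since $x-h+R_{i+1}\subset y-h+R'$, the
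point $x-h$ is $(i+1)$-good. This proves $(\ast)$.

\emph{Step 3: an open set of targets.}
The set where \eqref{eq:good} fails to hold strictly has measure at most
$\norm\Psi_1e^{-\theta2^i}$. We can thus choose $x_*$ such that $f(x_*)=2a>0$,
$f_i(x_*)\to f(x_*)$, $\Psi(x_*)<\infty$, and \eqref{eq:good} is strict at $x_*$
for all large $i$. For $i>k$ we have $|f_i-f_k|\le\sum_{s>k}\phi_s^*(x_*)$ on
$x_*+2R_i$, and this bound tends to zero as $k\to\infty$. Since $f_k$ is
continuous and $\operatorname{diam}R_i\to0$,
\[
 \sup_{x_*+2R_i}|f_i-2a|\longrightarrow0 .
\]
Choose $i_0$ so large that $(\ast)$ holds for $i\ge i_0$, \eqref{eq:good} is
strict at $x_*$ for $i=i_0$, and
\[
 |f_{i_0}|\ge a\ \text{ on }x_*+2R_{i_0},\qquad
 \sum_{k>i_0}e^{-\theta2^{k-1}}<a .
\]
The integral in \eqref{eq:good} is continuous in $x$. Hence some open
neighbourhood $O\subset x_*+R_{i_0}$ of $x_*$ consists of $i_0$-good points.

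Let $x\in O$. Starting from $x_{i_0}=x$, property $(\ast)$ produces $i$-good
points $x_i$ with $x_{i+1}=x_i-(X_{l_i}-c_i)$ and $l_i\in W_i$. By
\eqref{eq:nest}, the sets $x_i+R_i$ decrease, so they remain in
$x_*+2R_{i_0}\subset\Omega$.

We claim that each $x_i+R_i$ meets $F'$. By \eqref{eq:good}, it contains a point
$y$ with $\Psi(y)\le e^{\theta2^i}$ and $f_k(y)\to f(y)$. For every $k>i_0$,
\[
 |\phi_k(y)|^2\le e^{-\theta2^k}.
\]
For $k>i$ this follows from the bound on $\Psi(y)$. For $k\le i$ we have
$y\in x_k+R_k$, so $|\phi_k(y)|\le\phi_k^*$ throughout $x_k+R_k$, and the bound
follows because $x_k$ is $k$-good. Consequently
$|f(y)|\ge a-\sum_{k>i_0}e^{-\theta2^{k-1}}>0$, and $y\in F'$.

Since $F'$ is closed, $\lim x_i\in F'$. Both $\sum X_{l_i}$ and
$\sum(X_{l_i}-c_i)$ converge absolutely, and
\[
 x+\sum_{i\ge i_0}c_i=\lim x_i+\sum_{i\ge i_0}X_{l_i}.
\]
The vectors $c_i$ do not depend on $x$. The set in the statement therefore
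contains a translate of $O$.
\end{proof}

\subsection{Layers and groups}

Let $(v_j)_{j\in\cJ}$ be an absolutely summable family with $\rho<\infty$, from
which zero vectors have been discarded. Every cofinite subfamily spans $\R^n$.
Define \emph{layers} $\cI_1,\cI_2,\ldots$ successively: $\cI_l$ consists of $n$
unused indices whose vectors have the largest absolute determinant. The maximum
exists because $v_j\to0$. By Cramer's rule,
\begin{equation}\label{eq:cramer}
 v_j\in Z(\cI_l),\qquad |\xi\cdot v_j|\le h_{\cI_l}(\xi)
 \qquad(j\notin\cI_1\cup\dots\cup\cI_{l-1}).
\end{equation}
Since $\operatorname{diam}Z(\cI_l)\to0$, the layers exhaust $\cJ$.

A long run of very small vectors can contribute much more volume than any one
layer. To make use of it, we join layers along arithmetic progressions. Let $D_k$
be the least power of two that is at least $(k+1)^2$. Define
\[
 \Lambda_k=\{l_k+tD_k:t=0,1,\ldots\},
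\]
where $l_k$ is the least positive integer outside
$\Lambda_1\cup\dots\cup\Lambda_{k-1}$. As $\sum1/D_k<2/3$, that union contains at
most $k-1+2N/3$ of the first $N$ integers. Thus $l_k$ exists and $l_k\le3k$. The
progressions are disjoint, because $l_k$ increases and $D_i$ divides $D_k$ for
$i<k$.

Given an integer $L>n$, define \emph{groups} and \emph{tails} by
\[
 G_k=\bigcup_{l\in\Lambda_k}\cI_{Ll},\qquad T_k=\bigcup_{l\ge Ll_k}\cI_l .
\]
The tail $T_k$ splits into runs of $LD_k$ layers, each beginning with a layer of
$G_k$. Hence \eqref{eq:cramer} gives
\begin{equation}\label{eq:groups}
 h_{G_k}\le h_{T_k}\le nLD_k\,h_{G_k}\le Ck^2h_{G_k},\qquad
 \#(\cJ\setminus T_k)\le3nLk .
\end{equation}

\begin{lemma}[A well-spread subsum]\label{lem:subsum}
For random gains, there is a random subsum $X_k$ of $(Y_jv_j)_{j\in G_k}$ that
lies in $y_+Z(G_k)$ and has density at most $C/|Z(G_k)|$, with $C$ independent of
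$k$. It depends only on the gains in $G_k$ and on an independent auxiliary random
variable.
\end{lemma}

\begin{proof}
Let $\cI$ be the first layer of $G_k$ and let $P=Z(\cI)$. Choose a finite set
$G'\subset G_k\setminus\cI$ with $|Z(G'\cup\cI)|\ge|Z(G_k)|/2$. Given the gains in
$G'$, pick $y$ uniformly in
\[
 P+\sum_{j\in G'}[0,Y_jv_j].
\]
This body contains a translate of $\min(1,y_-/2)Z(G'\cup\cI)$, so its volume is
at least $c|Z(G_k)|$. Write $y=p+\sum t_jY_jv_j$ with $p\in P$ and
$t_j\in[0,1]$. At an extreme point of the polytope of admissible $(t_j)$, at most
$n$ coefficients are not integers. By \eqref{eq:cramer}, some subsum $\sigma$ over
$G'$ therefore satisfies $y-\sigma\in(1+ny_+)P$. Take the first one in a fixed
enumeration of the subsets of $G'$, and set
\[
 X_k=\sigma+\sum_{j\in\cI}Y_jv_j .
\]
The last sum is independent of $(y,\sigma)$, lies in $y_+P$, and has density at
most $C/|P|$. The density of $X_k$ at $x$ is thus at most
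\[
 \frac C{|P|}\,\Prob\bigl(y\in x+(1+(n+1)y_+)P\bigr)\le\frac{C'}{|Z(G_k)|}.
 \qedhere
\]
\end{proof}

\subsection{The threshold for random series}

\begin{theorem}[Interior points above the threshold]\label{thm:series}
Let $(v_j)_{j\in\cJ}$ be an absolutely summable family in $\R^n$ with
$\rho<\log q$. For random gains, almost surely $\Sigma(T)$ has nonempty interior
for every cofinite $T\subset\cJ$.
\end{theorem}

\begin{proof}
There are countably many cofinite subfamilies, and each has exponent at most
$\rho$. It suffices to treat $T=\cJ$. An affine change of $U$ dilates and
translates $\Sigma(\cJ)$, so we may assume $0,1\in U$. Choose $\rho'>\rho$,
$\eps>0$ and $L>n$ such that
\begin{equation}\label{eq:alpha}
 \alpha:=(1/q+\eps)^{1-n/L}<e^{-\rho'}.
\end{equation}
Then $V_N\ge ce^{-\rho'N}$ for all $N$. Form the groups, and take independent
vectors $X_k$ as in Lemma~\ref{lem:subsum}. Let $\mathcal M$ be the union of the
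layers $\cI_l$ with $L\nmid l$. Given the gains and the $X_k$, let $\nu$ be the law
of
\[
 \sum_{j\in\mathcal M}u_jY_jv_j+\sum_{k\text{ odd}}u'_kX_k,
\]
with independent uniform coefficients $u_j\in U$ and $u'_k\in\{0,1\}$. Then
\begin{equation}\label{eq:product}
 \E|\hat\nu(\xi)|^2=\prod_{j\in\mathcal M}\omega(\xi\cdot v_j)
 \prod_{k\text{ odd}}\E\cos^2(\xi\cdot X_k/2),
\end{equation}
where $\omega(t)=q^{-2}\sum_{u,u'\in U}\E e^{\mathrm i(u-u')tY_j}\in[0,1]$. By
the Riemann--Lebesgue lemma, $\omega(t)\to1/q$ as $|t|\to\infty$.

Define
\begin{align*}
 S_N(\xi)&=\{j\in\cI_1\cup\dots\cup\cI_N:|\xi\cdot v_j|>N\},\\
 \cB_N&=\{\xi:\#S_N(\xi)<N,\ h_{\cJ\setminus S_N(\xi)}(\xi)\le N^5\}.
\end{align*}
The set $S_N(\xi)$ is constant on each face of an arrangement of $2nN$
hyperplanes, so it takes $O(N^n)$ values. Applying \eqref{eq:polar} to
$Z(\cJ\setminus S)$ for each value $S$ with $\#S<N$ gives
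\begin{equation}\label{eq:volume}
 |\cB_N|\le CN^{6n}/V_N\le CN^{6n}e^{\rho'N}.
\end{equation}

We claim that $\E|\hat\nu(\xi)|^2\le\alpha^N$ for all $\xi\notin\cB_N$ once $N$ is
large. If $\#S_N(\xi)\ge N$, at least $(1-n/L)N$ elements of $S_N(\xi)$ lie in
$\mathcal M$. Each contributes a factor at most $1/q+\eps$ to \eqref{eq:product},
as required.

Otherwise $h_{\cJ\setminus S_N(\xi)}(\xi)>N^5$, and one of the first $N$ layers
misses $S_N(\xi)$. By \eqref{eq:cramer}, $|\xi\cdot v_j|\le nN$ for every
$j\notin S_N(\xi)$. For $k\le N^2$, \eqref{eq:groups} now gives
\[
 h_{T_k}(\xi)\ge N^5-3n^2LN^3,\qquad h_{G_k}(\xi)\ge cN .
\]
By Lemmas~\ref{lem:marginal} and~\ref{lem:subsum}, the second product in
\eqref{eq:product} is at most $(1-c)^{N^2/2}\le\alpha^N$. This proves the claim.

Every $\xi$ belongs to $\cB_N$ for all large $N$. For a large $N_0$, the space
$\R^n$ is therefore covered by $\cB_{N_0}$ and the sets
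$\cB_{N+1}\setminus\cB_N$, $N\ge N_0$. By \eqref{eq:alpha} and \eqref{eq:volume},
\[
 \E\int|\hat\nu|^2\le|\cB_{N_0}|+\sum_{N\ge N_0}\alpha^N|\cB_{N+1}|<\infty .
\]
Thus $\nu$ almost surely has an $L^2$ density, and its compact support $F$ has
positive measure.

The vectors $X_{2l}$ are independent of $F$. They satisfy the hypotheses of
Theorem~\ref{thm:interior} with $P_l=y_+Z(T_{2l})$ and $E_l=y_+Z(G_{2l})$. Indeed,
\eqref{eq:groups} gives $|P_l|\ge y_+^nV_{6nLl}$ and $|P_l|/|E_l|\le Cl^{2n}$, and
the summability condition holds because the groups are disjoint. Hence
$F+\{\sum_lu_lX_{2l}:u_l\in\{0,1\}\}$, a subset of $\Sigma(\cJ)$, has nonempty
interior almost surely.
\end{proof}

\section{Reachability with finitely valued controls}\label{sec:control}

\subsection{Arbitrary derivators}

\begin{theorem}[Reachability threshold]\label{thm:main}
Let $g$ be any derivator, let $A\in L^1_g$ be regressive, let $B\in L^2_g$, and
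let $U\subset\R$ have $q\ge2$ elements.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\log q<\rho$, then $|\cR_U(Y)|=0$ for every bounded family of gains.
\item If $\log q>\rho$, then for random gains $\cR_U(Y)$ is almost surely the
closure of its interior.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fixing the controls in a finite set $S$ of actions covers $\cR_U(Y)$ by
$q^{\#S}$ translates of $C(Z^{\rm c}+Z(\cJ\setminus S))$, with $C$ independent of
$S$. Hence $|\cR_U(Y)|\le C^nq^NV_N$, which tends to zero along a subsequence.

(ii) Choose a basis $(e_k)$ of the span of $Z^{\rm c}$. Enlarge the family $(v_j)$
by the vectors $i^{-2}e_k$, $i\ge1$, and give them independent random gains. After
$N$ deletions, the set $Z(\cdot)$ generated by the remaining new vectors contains
$c(N+1)^{-2}Z^{\rm c}$. The enlarged family therefore has exponent at most $\rho$,
and Theorem~\ref{thm:series} applies to it. For any $\eta>0$, all sums formed from
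a sufficiently remote tail of the new vectors lie in $\eta Z^{\rm c}$. So, almost
surely, $\eta Z^{\rm c}+\Sigma(T)$ has nonempty interior for every $\eta>0$ and
every cofinite $T\subset\cJ$.

Let $x=x^{\rm c}+\sum u_jY_jv_j\in\cR_U(Y)$, with $x^{\rm c}\in K_U$. For
$0<\eta<1$, convexity of $K_U$ shows that
\[
 (1-\eta)x^{\rm c}+\eta K_U+\sum_{j\notin T}u_jY_jv_j+\Sigma(T)
\]
is contained in $\cR_U(Y)$. It contains $x$, has nonempty interior, and can be made
arbitrarily small in diameter. Since $\cR_U(Y)$ is closed, the proof is complete.
\end{proof}

Unless $e^\rho$ is an integer greater than one, the least number of values that
almost surely reaches an open set is thus $\lfloor e^\rho\rfloor+1$. No finite
number suffices if $\rho=\infty$.

\begin{counterexample}[Exceptional gains exist]\label{ex:exception}
Take $x'_g=u$ and $U=\{0,1\}$. Let $\mu_g$ consist of $k$ atoms of mass $1/(k+2)!$
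for each $k\ge1$. The $j$th largest mass is $e^{-o(j)}$, so $\rho=0$. The atoms
with $k\le K$ produce at most $(K+1)!$ sums, and the others have total mass at most
$1/(K+2)!$. Hence $|\cR_U|\le1/(K+2)$ for every $K$. The words ``almost surely''
cannot be removed from Theorem~\ref{thm:main}.
\end{counterexample}

\subsection{Constant coefficients and placement of the atoms}

From now on, $(A,B)$ is constant and satisfies the Kalman rank condition. The
measure $\mu_g$ is purely atomic, with summable masses $\delta_j$ at distinct
points $\tau_j$, $j\ge1$. The placement is \emph{chronological} if
$\tau_1<\tau_2<\cdots$. Put
\[
 \kappa=\sum_{k=1}^nk(d_k-d_{k-1}),\qquad
 d_k=\operatorname{rank}[B,AB,\ldots,A^{k-1}B],\quad d_0=0 .
\]
For a single input $B=b$, we have $\kappa=n(n+1)/2$.

In the single-input case, $p\mapsto p(A)b$ identifies $\R[z]/(\chi)$ with $\R^n$,
where $\chi$ is the characteristic polynomial of $A$. For a chronological
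placement, \eqref{eq:endpoint} becomes
\[
 x(t_1)=\sum_ju_j\delta_j\Pi_j,\qquad \Pi_j=\prod_{k>j}(1+\delta_kz).
\]
For $x=\sum_{k=1}^nx_kz^{k-1}$ and $0<r\le1$, set $\norm x_r=\max_kr^{-k}|x_k|$.
Its unit ball $P(r)$ has volume $2^nr^\kappa$ in these coordinates. Since
$\norm{z^{k-1}}_r\le Cr^{-k}$ for $1\le k\le2n$, there is $C_0\ge1$, independent
of $r$, such that
\begin{equation}\label{eq:algebra}
 \norm{zxy}_r\le C_0\norm x_r\norm y_r .
\end{equation}
Given summable bounds $a_j\ge\delta_j$, put $r_j=8C_0\sum_{k\ge j}a_k$, and take
$j$ large enough that $r_j\le1$. Multiplication by $\delta_kz$ has norm at most
$C_0\delta_k/r_j$. Since $e^{1/8}-1<1/4$, it follows that
\begin{equation}\label{eq:box}
 \norm{(\Pi_k-1)x}_{r_j}\le\tfrac14\norm x_{r_j}\quad(k\ge j),\qquad
 \sum_{k\ge j}[-\delta_k\Pi_k,\delta_k\Pi_k]\subset P(r_j).
\end{equation}

\begin{theorem}[Best and worst placements]\label{thm:placement}
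In this setting, let $A$ be regressive and let $\delta_j=e^{-\beta j+o(j)}$ with
$\beta\ge0$. Then $\rho\le\kappa\beta$ for every placement. For a single input,
\[
 n\beta\le\rho\le\frac{n(n+1)}2\,\beta .
\]
The chronological placement attains the upper bound, and some placement attains
the lower bound.
\end{theorem}

\begin{proof}
Fix a small $\eta>0$. Set aside finitely many atoms so that the others have total
mass at most $\eta$. The atoms set aside divide $[t_0,t_1)$ into finitely many
intervals. If $\#S\le N$, one of these intervals contains $2^n$ atoms that have
index at most $N+C$ and carry no action in $S$. Their least mass satisfies
$\delta\ge e^{-\beta N-o(N)}$. Let $\bar s$ be the last of them, and write
\[
 \Gamma(s)=\prod_{s<\tau\le\bar s}(I+\Delta g(\tau)A),\qquad
 H(s)=\Phi(t_1,\bar s^+)\Gamma(s)B .
\]
Telescoping gives $\Gamma(s)-\Gamma(s')=A\int_{(s,s']}\Gamma\,d\mu_g$ for
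$s<s'\le\bar s$.

We claim that any block of $2^k$ successive selected atoms admits coefficients
$c_s$, indexed by the block, such that
\[
 \sum_sc_s\Gamma(s)=A^k\bar\Gamma_k,\qquad \sum_s|c_s|\le(2/\delta)^k,
\]
where $\bar\Gamma_k$ is an average of $\Gamma$ over the closed interval spanned by
the block. This is clear for $k=0$. Let $\bar\Gamma$ and $\bar\Gamma'$ be such
averages for the left and right halves of a block of size $2^{k+1}$. Averaging the
telescoping identity gives $\bar\Gamma-\bar\Gamma'=\ell A\bar\Gamma_{k+1}$, where
$\bar\Gamma_{k+1}$ is again an average. Here $\ell\ge\delta$, because each interval
$(s,s']$ involved contains the first atom of the right half. Multiplying by
$A^k/\ell$ completes the induction.

Hence $Z(\cJ\setminus S)$ contains the columns of
$2^{-k}\delta^{k+1}\Phi(t_1,\bar s^+)A^k\bar\Gamma_kB$ for $0\le k<n$. There is a
basis of $\R^n$ with $d_{k+1}-d_k$ columns taken from each $A^kB$. Since
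$\norm{\bar\Gamma_k-I}\le e^{\eta\norm A}-1$, the corresponding columns of the
matrices $A^k\bar\Gamma_kB$ have determinant bounded away from zero when $\eta$ is
small. The inverse of $\Phi(t_1,\bar s^+)$ is bounded, so
$|Z(\cJ\setminus S)|\ge c\delta^\kappa$. This proves $\rho\le\kappa\beta$.

Now let $m=1$; we may assume $\beta>0$. Disabling the atoms with index at most $N$
leaves a set of diameter $e^{-\beta N+o(N)}$, so $\rho\ge n\beta$. For the
chronological placement, \eqref{eq:box} with $a_j=\delta_j$ gives
$V_N\le Cr_{N+1}^\kappa$, so $\rho=\kappa\beta$.

Finally, let the atoms $1,\ldots,n-1$, in this order, divide a final subinterval of
$[t_0,t_1)$ into $n$ gaps. Put the atoms $n,\ldots,j_0$ before that subinterval,
and put atom $j>j_0$ in gap $i\equiv j\pmod n$. In gap $i$, the vector $H$ differs
by $O(\sum_{j>j_0}\delta_j)$ from $\prod_{k=i}^{n-1}(I+\delta_kA)b$. These $n$
vectors form the Newton basis of \citet{Fernandez2026}; they are independent
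because the polynomials have degrees $n-1,\ldots,0$. For large $j_0$, any choice of
one value of $H$ from each gap thus has determinant bounded away from zero. If $S$
contains $N_i$ atoms of gap $i$, that gap retains an atom of index at most
$j_0+n(N_i+1)$. These indices sum to at most $nN+C$, so
$V_N\ge e^{-n\beta N-o(N)}$.
\end{proof}

In particular, if the masses decay subexponentially, two control values almost
surely suffice under random gains. This holds for every regressive constant
Kalman pair and every placement.

\subsection{Random masses with unperturbed coefficients}

Changing a mass also changes the propagator, so random masses do not act as
independent gains. We recover independence by conditioning on the transition
matrices of suitable blocks of atoms.

\begin{theorem}[Threshold for random masses]\label{thm:masses}
Let $(A,b)$ be a constant controllable single-input pair, and let $\mu_g$ be
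purely atomic with chronological placement. Regressivity is not required. Let
$J_j\subset(0,\infty)$ be compact intervals such that, for some $\beta\ge0$,
\[
 |J_j|=e^{-\beta j+o(j)},\qquad \max J_j=e^{-\beta j+o(j)},\qquad
 \sum_j\max J_j<\infty .
\]
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\log q<n(n+1)\beta/2$, then $|\cR_U|=0$ for all masses $\delta_j\in J_j$.
\item If $\log q>n(n+1)\beta/2$ and the $\delta_j$ are independent and uniform on
$J_j$, then $\cR_U$ is almost surely the closure of its interior.
\end{enumerate}
\end{theorem}

\begin{proof}
Use $a_j=\max J_j$ in the definition of $r_j$, and put
$\ell_j=\min_{j\le k<j+2n}|J_k|$. Both $r_j$ and $\ell_j$ are
$e^{-\beta j+o(j)}$. By \eqref{eq:box}, $|\cR_U|\le Cq^jr_j^\kappa$, which
proves~(i).

For (ii), assume again that $0,1\in U$. Fix a large $j_0$. It suffices to show that
$\Sigma_{j_0}=\{\sum_{j\ge j_0}u_j\delta_j\Pi_j:u_j\in U\}$ almost surely has
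nonempty interior, since $\cR_U$ is a union of translates of $\Sigma_{j_0}$ and
$\operatorname{diam}\Sigma_{j_0}\to0$. Choose an integer $L>2n$ with
\begin{equation}\label{eq:L}
 (1-2n/L)\log q>\kappa\beta .
\end{equation}
Reserve the \emph{windows} $\{Ll,\ldots,Ll+2n-1\}$, $l\ge1$. Let $\mathcal M$ be
the set of other indices $j\ge j_0$, and let $F$ be the set of sums over
$\mathcal M$.

\emph{Step 1: $F$ has positive measure.}
For $w\in(U-U)^n$ with $w_1\ne0$, consider the map $\Xi_w:\R^n\to\R^n$ given by
\[
 \Xi_w(t)=\sum_{i=1}^nw_it_i\prod_{i<k\le n}(1+t_kz).
\]
Its $k$th coordinate is $\sum_{\#S=k}w_{\min S}\prod_{i\in S}t_i$, with
lexicographic leading term $w_1t_1\cdots t_k$. The exponent vectors of these $n$
terms are linearly independent. The coordinates are therefore algebraically
independent, and the Jacobian $\det D\Xi_w$ is a nonzero homogeneous polynomial of
degree $\kappa-n$.

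We use the following consequence of the Remez inequality of \citet{BG1973}. If a
polynomial of degree at most $\kappa$ has a coefficient of modulus at least one,
then the subset of $[0,1]^n$ where its modulus is at most $s$ has measure at most
$Cs^{1/\kappa}$. Parametrizing $J_j\times\dots\times J_{j+n-1}$ affinely by the
unit cube multiplies each top-degree coefficient of the Jacobian by at least
$\ell_j^{\kappa-n}$. There are finitely many $w$, so the event
\[
 \mathcal G_j=\bigl\{|\det D\Xi_w(\delta_j,\ldots,\delta_{j+n-1})|
 \ge j^{-2\kappa}\ell_j^{\kappa-n}\text{ for all }w\bigr\}
\]
has probability $1-O(j^{-2})$. Almost surely,
$\mathcal G=\bigcap_{j\ge j_1}\mathcal G_j$ occurs for some $j_1\ge j_0$.

Fix $j_1$. Let $\nu$ be the law, given the masses, of the sum over
$\mathcal M\cap[j_1,\infty)$ with independent uniform controls. Two independent
control sequences first differ at $j$ with probability at most
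$Cq^{-(1-2n/L)j}$. In that case their endpoints differ by
\[
 \Pi_{j+n-1}\,\Xi_w(\delta_j,\ldots,\delta_{j+n-1})+y,
\]
where $y$ and $\Pi_{j+n-1}$ depend only on masses of index at least $j+n$. By
\eqref{eq:box}, multiplication by $\Pi_{j+n-1}$ has determinant of modulus at least
$(3/4)^n$. By B\'ezout's theorem, a point has at most $n!$ nondegenerate preimages
under $\Xi_w$. For fixed control sequences, the area formula thus bounds the
probability that $\mathcal G_j$ occurs and the endpoints are within distance $s$
by $Cj^{2\kappa}\ell_j^{-\kappa}s^n$. Summing over $j$ and using \eqref{eq:L},
\[
 \E\bigl[1_{\mathcal G}\,(\nu\otimes\nu)\{|x-x'|\le s\}\bigr]\le Cs^n .
\]
The Cauchy--Schwarz inequality on a grid of cubes of diameter $s$ shows that the
closed $s$-neighbourhood of $F$ has volume at least
$cs^n/(\nu\otimes\nu)\{|x-x'|\le s\}$. By Fatou's lemma, almost surely on
$\mathcal G$, this is bounded below along some sequence $s\to0$. As $F$ is compact,
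$|F|>0$ almost surely.

\emph{Step 2: conditional laws in the windows.}
Consider a window beginning at a large index $j=Ll$, and write $r=r_j$. The
products of the factors $1+\delta_kz$ over its first and second halves have the
form $1+zp_1$ and $1+zp_2$. The coordinates of $p_i$ are the elementary symmetric
functions of $n$ masses, so $\norm{p_i}_r\le1/(8C_0)$. The vectors $p_1,p_2$ are
independent. At a point corresponding to distinct real numbers $t_1,\ldots,t_n$,
the density $\psi_i$ of $p_i$ is proportional to
\begin{equation}\label{eq:density}
 \frac{\#\{\text{orderings of the }t_k\text{ lying in the }n
 \text{ prescribed intervals}\}}{\prod_{k<k'}|t_k-t_{k'}|}.
\end{equation}

Put $\eta=j^{-2}\ell_j/r=e^{-o(j)}$. Call the window \emph{regular} if its masses
are at distance at least $\eta r$ from one another and from the endpoints of its
$2n$ intervals. This has probability $1-O(j^{-2})$, so almost surely all but
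finitely many windows are regular.

In a regular window, the monic polynomial with roots $t_k/r$ has modulus at least
$(\eta/4)^n$, with opposite signs, at $t_k/r\pm\eta/4$. A change of $p_i$ of norm
at most $c\eta^n$, with $c$ small, therefore leaves the $t_k$ real and moves each
by less than $\eta r/4$. It preserves the numerator of \eqref{eq:density} and
changes the denominator by a bounded factor.

The product over the whole window is $1+z\sigma$, where
\[
 \sigma=p_1+p_2+zp_1p_2\in\R[z]/(\chi).
\]
Tile $\R^n$ by translates of $c'\eta^nP(r)$, with $c'$ a small constant, and let
$E$ be the tile containing $p_2$. Then $\norm p_r\le1/(4C_0)$ on $E$, so
multiplication by $zp$ has norm at most $1/4$. Given $\sigma$ and $E$, the density
of $p_2$ at $p\in E$ is proportional to
\begin{equation}\label{eq:conditional}
 \frac{\psi_1(\tilde p)\,\psi_2(p)}{|\det(1+zp)|},\qquad
 \tilde p=(1+zp)^{-1}(\sigma-p).
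\end{equation}
The determinant is that of the multiplication map, and its modulus lies between
$(3/4)^n$ and $(5/4)^n$. Moreover,
\[
 (\tilde p-p_1)(1+zp)=-(p-p_2)(1+zp_1),
\]
so $\norm{\tilde p-p_1}_r\le2\norm{p-p_2}_r\le4c'\eta^n$. If the window is
regular, \eqref{eq:conditional} thus varies by a bounded factor on $E$. The
conditional density of $p_2$ is then at most $M/|E|$, with $M$ independent of the
window.

\emph{Step 3: completion.}
Condition on the masses outside the windows and on all the pairs $(\sigma,E)$. For
the finitely many initial windows not covered by Step~2, condition on the masses
themselves. This determines $F$ and every $\Pi_{Ll+2n-1}$, and leaves the
remaining windows independent.

Applying the control $0$ on the first half of window $l$ and $1$ on its second half
contributes, by telescoping,
\[
 X_l=\Pi_{Ll+2n-1}\,p_2\in E_l:=\Pi_{Ll+2n-1}E\subset P_l:=P(r_{Ll}).
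\]
The bodies $P_l$ decrease, $\log(1/|P_l|)=O(l)$, and
$|P_l|/|E_l|\le C\eta^{-n^2}=e^{o(l)}$. Since $\eta r\le a_{Ll}$, the number
$\sup_{E_l}|x|$ is at most a constant times the sum of the $a_k$ over the window,
and is therefore summable in $l$. By Step~2, Theorem~\ref{thm:interior} almost
surely applies to the conditional laws of all but finitely many $X_l$. Hence
$\Sigma_{j_0}$ has nonempty interior almost surely.
\end{proof}

\begin{corollary}[Independent ratios]\label{cor:ratios}
Keep the system and placement of Theorem~\ref{thm:masses}, but let
$\delta_j=\lambda_1\cdots\lambda_j$. Here the $\lambda_j$ are independent and
uniform on $[\lambda_-,\lambda_+]$, with $0<\lambda_-<\lambda_+$ and
$\beta:=-\E\log\lambda_1>0$. Almost surely, $\cR_U$ is null if
$\log q<n(n+1)\beta/2$, and is the closure of its interior if
$\log q>n(n+1)\beta/2$.
\end{corollary}

\begin{proof}
Let $J_j$ be the exponential of the cell of the grid $j^{-2}\mathbb Z$ that
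contains $\log\delta_j$. By the strong law of large numbers, these intervals almost
surely satisfy the hypotheses of Theorem~\ref{thm:masses}. This proves the first
assertion.

By the Borel--Cantelli lemma there is almost surely an index $j_0$, determined by
the intervals, such that $J_j/J_{j-1}\subset[\lambda_-,\lambda_+]$ for $j>j_0$.
With $\delta_0=1$, the density of $(\delta_1,\ldots,\delta_N)$ is proportional to
\[
 \prod_{j=1}^N\delta_{j-1}^{-1}\,
 1_{[\lambda_-,\lambda_+]}(\delta_j/\delta_{j-1}).
\]
Given $J_1,\ldots,J_N$, the masses with $j_0<j<N$ are therefore independent, with
densities proportional to $1/t$ on $J_j$. By martingale convergence, the same holds
for all $j>j_0$ given all the intervals. The $j$th density is within a factor
$e^{j^{-2}}$ of the uniform one, so the product law is equivalent to the product of
the uniform laws. The sets $\Sigma_j$ with $j>j_0$ depend only on these masses, and
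Theorem~\ref{thm:masses} shows that all of them almost surely have nonempty
interior.
\end{proof}

The case $n=1$, $A=0$, $b=1$, $U=\{0,1\}$ is the assertion made about
\eqref{eq:bernoulli}.

\subsection{A double integrator with relay control}

Take
\[
 A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
 b=\begin{pmatrix}0\\1\end{pmatrix},\qquad U=\{-1,1\},\qquad \delta_j=\lambda^j,
\]
with $0<\lambda<1$. Then $H(s)=(\mu_g((s,t_1)),1)^\top$. With real-valued controls,
any two atoms give exact controllability.

For the chronological placement,
$v_j=(\lambda^{2j+1}/(1-\lambda),\lambda^j)^\top$. The atoms after the $N$th
generate a set of area comparable to $\lambda^{3N}$, and
Theorem~\ref{thm:placement} gives $e^\rho=\lambda^{-3}$.

Now put atom $1$ in the middle, the even atoms before it and the other odd atoms
after it. For $i$ even and $j\ge3$ odd,
$|\det(v_i,v_j)|\ge\lambda^{1+i+j}$. After $N$ deletions such a pair survives with
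$i+j\le2N+5$. Together with the lower bound in Theorem~\ref{thm:placement}, this
gives $e^\rho=\lambda^{-2}$.

For $\lambda=3/4$ we have $\lambda^{-2}=16/9<2<64/27=\lambda^{-3}$. The first
placement then has a reachable set of area zero for all bounded gains. The second,
with the same masses, almost surely reaches an open set under random gains.

\section{Conclusions}

For a regressive linear Stieltjes system, the erasure exponent determines how many
control values are needed to reach an open set, outside the critical case and a
null set of gains. Masses and positions, which do not affect the Krylov space of a
finite atomic derivator, both enter this exponent. For a constant controllable
single-input pair and exponentially decaying masses, placement alone changes it by
the factor $(n+1)/2$.

Three questions remain open. The case $\log q=\rho$ is not decided here. For random
masses with fixed coefficients, we have treated only one input and chronological
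placement. Finally, our results do not identify the exceptional systems, and in
particular do not decide which exactly geometric mass sequences above the
threshold reach an open set.

\end{document}
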